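\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{wedge*}{Wedge example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}

\title{Wasserstein de-initialization beyond Lipschitz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hasenpflug \cite{H} showed that Wasserstein convergence passes from a de-initializing process to a Markov chain if the kernel linking the two is Lipschitz. We extend this theorem to kernels that are Lipschitz only up to reweighting, and on convex domains we find the necessary and sufficient condition, which is of Sobolev type. For log-concave targets we remove the condition on the kernel altogether, with optimal exponents and with constants independent of the dimension of the conditionally sampled variable. The results are applied to linchpin variable, Gibbs and slice sampling.
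\end{abstract}

\section{Introduction}

Many samplers are driven by a process that is much simpler than the sampler itself. The state of the sampler is obtained from the state of that process by one draw from a conditional distribution. This draw cannot increase a total variation distance, but it can increase a Wasserstein distance. A small example shows why the size of the increase is a delicate matter.

\begin{wedge*}
Let $X,E$ be independent standard exponential variables, let $\eta\in(0,1/2]$, and let $\pi$ be the law of $(X,Y)$ with $Y=E-\eta X$. This is a log-concave distribution on a wedge slightly wider than a quadrant. To sample from it, we run a Markov chain for the law $\beta$ of $Y$ and complete each state $y$ by drawing $X$ given $Y=y$. This conditional law is exponential with rate $1+\eta$, shifted by $y_-/\eta$, where $y_-=\max\{-y,0\}$. For small $\eta$ the target is almost a product measure, so the completion should be harmless. Yet its Lipschitz constant is of order $1/\eta$.
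\end{wedge*}

Roberts and Rosenthal \cite{RR} called such a driving process de-initializing and proved the comparison in total variation. The main theorem of Hasenpflug \cite{H}, restated as Theorem~\ref{T:H} below, gives the comparison in the $q$-Wasserstein distance $W_q$, provided that the linking kernel $D$ is globally Lipschitz in $W_q$. Our aim is to determine how much of this hypothesis is needed. We give three answers.
\begin{itemize}
\item On general Polish spaces, only part of the change of $D$ has to be a transport. The rest may be a reweighting, which is paid for by the isoperimetric constant of the target (Theorem~\ref{T:rew}). The theorem of \cite{H} is the case without reweighting.
\item If the stationary law of the de-initializing process is comparable to a log-concave measure, then for $q>1$ the comparison with equilibrium from warm starts holds if and only if $D$ is bounded between two Sobolev spaces (Theorem~\ref{T:sob}). On bounded domains we find the exact range of exponents in which this remains true for all starts.
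\item If the target is log-concave and $D$ is its conditional law given $k$ coordinates, no hypothesis on $D$ is needed (Theorem~\ref{T:lc}). A smooth marginal costs only a logarithm, so geometric rates are preserved. For arbitrary marginals we obtain H\"older bounds with optimal exponents. For instance, for isotropic targets and warm starts, a $W_2$-error $w$ of the de-initializing process causes a $W_2$-error $O((kw)^{2/3})$ of the chain, whatever the dimension of the chain.
\end{itemize}
The third result requires most of the work. It cannot be recovered from \cite{H} by changing the metric for the de-initializing process. In the wedge example we exhibit an error of order $\eta$ for which every admissible metric gives a bound of order at least $\eta^{1/q}$.

Several earlier works are close to ours. Kuwada \cite{Ku} identified the Lipschitz condition with a pointwise gradient bound, and Dolera and Mainini \cite{DM} verify it for kernels with regular densities. Theorem~\ref{T:sob} is an averaged form of Kuwada's duality. It rests on the comparisons between Wasserstein distances and negative Sobolev norms due to Loeper \cite{Lo}, Peyre \cite{Pe} and Ledoux \cite{Le}. Splitting a discrepancy into a transport and a divergence, as in Theorem~\ref{T:rew}, is the idea behind the shifted divergences of \cite{FMTT}. H\"older bounds for deterministic non-Lipschitz maps appear in \cite{EPS} and, for optimal transport maps and with dimension-dependent constants, in Carlier, Delalande and M\'erigot \cite{CDM}. We borrow the truncation argument of the latter for Theorem~\ref{T:lc}.b), whose exponent for $q=r=2$ is their $1/3$. That concentration of a convex body forces its parallel sections to be close in Wasserstein distance is an idea of Eldan and Klartag \cite{EK}. We are not aware of earlier bounds like those of Theorem~\ref{T:lc}.

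Section~\ref{S:pre} fixes notation and recalls de-initialization. Section~\ref{S:main} contains the three theorems, and Section~\ref{S:app} applies them to the samplers treated in \cite{H}. There we also extend the Wasserstein rate $d/(d+1)$ of slice sampling from elliptically symmetric to all log-concave targets. Three transport lemmas are deferred to the appendix.

\section{Preliminaries}\label{S:pre}

\subsection{General notation}

We write $\mathcal M_\X$ for the Borel probability measures on a Polish space $\X$, and $\mu(f)=\int f\,\d\mu$. A random vector $Z$ has law $\law(Z)$ and norms $\|Z\|_a=(\E|Z|^a)^{1/a}$. For a standard exponential variable this norm is at most $a$. A Markov kernel $D$ from $\Y$ to $\X$ has values $D(y)\in\mathcal M_\X$. It maps functions $f$ to $Df$ and measures $\alpha$ to $\alpha D$. The conjugate exponent of $a\in[1,\infty)$ is $a^*$, and $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative. The letter $c$ denotes universal constants that may change from line to line.

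Log-concave densities are bounded, have exponential tails and have log-concave marginals. A log-concave law on $\R$ with variance $s^2$ has density at most $1/s$, and mass at least $1/e$ on either side of its mean \cite[Section 5]{LV}.

\subsection{Wasserstein distances}

Each state space carries a lower semi-continuous pseudo metric $\d$, which is Euclidean on subsets of $\R^d$ unless stated otherwise. For $q\in[1,\infty)$, let $W_q(\mu,\pi)$ be the minimum of $\|\d(X,X')\|_q$ over all couplings of $\mu$ and $\pi$. The functional $W_q^q$ is jointly convex under mixtures, and
\begin{equation}\label{dual}
W_q(\mu,\pi)^q=\sup\big\{\mu(f)-\pi(g):\ f,g\text{ bounded continuous},\ f(z)-g(x)\le \d(x,z)^q\big\},
\end{equation}
see \cite[Theorems 4.8 and 5.10]{V}.

The \emph{isoperimetric constant} $\psi(\pi)$ is the smallest $\psi$ such that
\begin{equation}\label{iso}
\operatorname{dist}(\mathsf A,\mathsf B)\le\psi\,\log_+\frac{(1-\pi(\mathsf A))(1-\pi(\mathsf B))}{\pi(\mathsf A)\,\pi(\mathsf B)}
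\end{equation}
for all Borel sets of positive measure, and $\psi(\pi)=\infty$ if there is none. This is the integrated form of Cheeger's inequality \cite{BH}. For absolutely continuous $\pi$ on $\R^d$, the best constant in $\|f-\operatorname{med}f\|_{L^1(\pi)}\le\psi_0\|\nabla f\|_{L^1(\pi)}$ satisfies $\psi\le\psi_0\le2\psi$. Applying this to signed powers of $f-\operatorname{med}f$ gives
\begin{equation}\label{poinc}
\|f-\operatorname{med}f\|_{L^a(\pi)}\le 2a\,\psi(\pi)\,\|\nabla f\|_{L^a(\pi)},\qquad a\in[1,\infty).
\end{equation}
For log-concave $\pi$ the constant is finite, and the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL,BK} give
\begin{equation}\label{kls}
\psi(\pi)\le c\,\|\operatorname{Cov}\pi\|_{\mathrm{op}}^{1/2}.
\end{equation}
Among our proofs, only that of Proposition~\ref{P:slice}.b) uses \eqref{kls}.

\subsection{De-initialization}

Let $(X_n)$ be a Markov chain on $\X$ with kernel $K$. Let $(Y_n)$ be a process on $\Y$, defined on the same probability space, whose law depends on $X_0$ through a Markov kernel. Write $\Pi(\mu,n)$ for the law of $Y_n$ when $X_0\sim\mu$. Following \cite{RR,H}, we call $\Pi$ \emph{de-initializing} for $K$ if the conditional law of $X_n$ given $Y_n$ is a kernel $D_n$ that does not depend on the starting point. We only need two consequences:
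\begin{equation}\label{deinit}
\mu K^n=\Pi(\mu,n)D_n,\qquad\text{and}\qquad \mu\le M\nu\ \Longrightarrow\ \Pi(\mu,n)\le M\,\Pi(\nu,n).
\end{equation}
If $\nu$ is invariant and $\mu\le M\nu$, we call $\mu$ a \emph{warm start}.

\begin{theorem}[{\cite[Theorem 5]{H}}]\label{T:H}
If $\Pi$ is de-initializing for $K$ and $W_q(D_n(y_1),D_n(y_2))\le C\,\d(y_1,y_2)$ for all $y_1,y_2,n$, then $W_q(\mu K^n,\nu K^n)\le C\,W_q(\Pi(\mu,n),\Pi(\nu,n))$ for all $\mu,\nu,n$.
\end{theorem}

\begin{remark}\label{R:real}
For any kernels $H$ from $\X$ to $\Y$ and $D$ from $\Y$ to $\X$, the kernel $K=HD$ is de-initialized by $\Pi(\mu,n)=\mu K^{n-1}H$, with $D_n=D$ \cite[Lemma 8]{H}. By prescribing $H$ at two points, every pair $\alpha,\beta\in\mathcal M_\Y$ occurs as $\Pi(\mu,1),\Pi(\nu,1)$. We therefore state necessity and sharpness in terms of $\alpha$, $\beta$ and $D$.
\end{remark}

\section{Wasserstein de-initialization beyond Lipschitz kernels}\label{S:main}

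We begin in the generality of Theorem~\ref{T:H}. To measure the size of a reweighting, set
\[
J_q(h\pi\,|\,\pi):=\Big(\int\Phi(h)\,\d\pi\Big)^{1/q},\qquad \Phi(h):=(1-h)_+^q+h(\log_+h)^q,
\]
and $J_q(\mu\,|\,\pi):=\infty$ if $\mu\not\ll\pi$. The function $\Phi$ is convex, so $J_q^q$ is jointly convex under mixtures. Also $J_q(h\pi\,|\,\pi)\le2\|\log h\|_\infty$.

\begin{definition}\label{D:rew}
A de-initializing mapping $\Pi$ is \emph{$q$-Wasserstein de-initializing up to reweighting}, with constants $C,L\ge0$, if there are Markov kernels $\Xi_n$ from $\Y^2$ to $\X$ such that for all $y_1,y_2,n$
\[
W_q\big(D_n(y_1),\Xi_n(y_1,y_2)\big)\le C\,\d(y_1,y_2),\qquad
J_q\big(\Xi_n(y_1,y_2)\,|\,D_n(y_2)\big)\le L\,\d(y_1,y_2).
\]
\end{definition}

For $L=0$ this is exactly the hypothesis of Theorem~\ref{T:H}, which is thus contained in the next result with the same constant.

\begin{theorem}\label{T:rew}
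In the setting of Definition~\ref{D:rew}, let $\mu,\nu\in\mathcal M_\X$ and $n\in\mathbb N$. If $q>1$ and $\psi(\nu K^n)<\infty$, then
\[
W_q(\mu K^n,\nu K^n)\le\big(C+(2q+3)q^*L\,\psi(\nu K^n)\big)\,W_q\big(\Pi(\mu,n),\Pi(\nu,n)\big).
\]
If $L=0$, the inequality holds with constant $C$ for all $q\ge1$ and without a condition on $\psi$.
\end{theorem}

\begin{proof}
Let $\xi$ be the mixture of $\Xi_n$ over an optimal coupling of $\Pi(\mu,n)$ and $\Pi(\nu,n)$, and let $w$ be the distance between these two laws. By \eqref{deinit} and joint convexity, $W_q(\mu K^n,\xi)\le Cw$ and $J_q(\xi\,|\,\nu K^n)\le Lw$. If $L=0$, then $\xi=\nu K^n$. Otherwise apply the transport inequality of Lemma~\ref{L:tr}.b) and the triangle inequality.
\end{proof}

For invariant $\nu$ the constant does not depend on $n$. The isoperimetric constants of the individual laws $D_n(y)$ play no role, which matters when these laws are metastable.

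\begin{example}
Let $\Y=[0,\infty)$ and $\X=[0,3]$, and let the density of $D(y)$ be proportional to $1$, $e^{-y}$ and $e^{\sin y}$ on the three unit intervals. Definition~\ref{D:rew} holds with $\Xi(y_1,y_2)=D(y_1)$, $C=0$ and $L=4$. Every mixture $\beta D$ has a positive piecewise constant density, so $\psi(\beta D)<\infty$. But $D$ is not Lipschitz for any $q>1$. Indeed, as $j\to\infty$ the middle interval empties, and for small $t$ the limit of $W_q(D(2\pi j),D(2\pi j+t))$ is of order $t^{1/q}$.
\end{example}

\subsection{Wasserstein de-initialization through Sobolev bounds}

We now fix $\beta=\Pi(\nu,n)$ and $D=D_n$, and ask exactly when a linear comparison holds. The orders of the two Wasserstein distances may differ.

\begin{assumption}\label{A:sob}
Let $q\in(1,\infty)$, $r\in[1,\infty)$ and $\X=\R^d$. The set $\Y\subseteq\R^k$ is open and convex, and $\beta$ has a density $b$ with $g\le b\le\kappa g$ for a log-concave $g:\Y\to(0,\infty)$ and some $\kappa\ge1$.
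\end{assumption}

Let $C_M\in[0,\infty]$ be the best constant in
\[
W_q(\alpha D,\beta D)\le C_M\,W_r(\alpha,\beta)\qquad\text{for all }\alpha\in\mathcal M_\Y\text{ with }\alpha\le M\beta,
\]
and let $C_\infty$ be the best constant over all $\alpha\in\mathcal M_\Y$. By \eqref{deinit} these constants bound $W_q(\mu K^n,\nu K^n)$ for $\mu\le M\nu$ and for all $\mu$, respectively. Let $\Lambda$ be the best constant in
\begin{equation}\label{sob}
\|\nabla Df\|_{L^{r^*}(\beta)}\le\Lambda\,\|\nabla f\|_{L^{q^*}(\beta D)},\qquad f\in C_b^\infty,
\end{equation}
with $\Lambda=\infty$ if some $Df$ has no weak gradient. By \cite{Ku}, the hypothesis of Theorem~\ref{T:H} amounts to the pointwise bound $|\nabla Df|^{q^*}\le C^{q^*}D|\nabla f|^{q^*}$. For $r=q$, condition \eqref{sob} keeps only its $\beta$-average.

\begin{theorem}\label{T:sob}
Impose Assumption~\ref{A:sob}.
\begin{enumerate}[label=\alph*)]
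\item For $1<M<\infty$ we have $\Lambda\le C_M\le q(\kappa M)^{1/r^*}\Lambda$.
\item If $g$ is constant, $D$ is weakly continuous and $r^*>k$, then $\Lambda\le C_\infty\le q\kappa^{1/r^*}(1-k/r^*)^{-1}\Lambda$.
\item If $r^*\le k$ and $\beta$ is uniform on $(0,1)^k$, there is a weakly continuous $D$ with $\Lambda<\infty=C_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Upper bounds in a) and b):} Let $(Y_0,Y_1)$ be the $W_r$-optimal coupling of $\beta$ and $\alpha$ from Lemma~\ref{L:int}. Then $Y_t=(1-t)Y_0+tY_1$ satisfies $\law(Y_t)\le m_t\beta$, with $m_t=\kappa M$ in a) and $m_t=\kappa(1-t)^{-k}$ in b). Put $\Theta=\int_0^1m_t^{1/r^*}\d t$. For compact convex $\mathsf O\subset\Y$ and $u$ smooth near $\mathsf O$, H\"older's inequality gives
\[
\E\big[\mathbf 1_{\{Y_0,Y_1\in\mathsf O\}}|u(Y_1)-u(Y_0)|\big]\le\Theta\,W_r(\alpha,\beta)\,\|\mathbf 1_{\mathsf O}\nabla u\|_{L^{r^*}(\beta)}.
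\]
Apply this to mollifications of $Df$. They converge boundedly almost everywhere, and everywhere in case b). Passing to the limit and then exhausting $\Y$, we get
\[
|\alpha D(f)-\beta D(f)|\le\Theta\Lambda\,W_r(\alpha,\beta)\,\|\nabla f\|_{L^{q^*}(\beta D)}.
\]
Lemma~\ref{L:ku}.b) yields both bounds.

\textit{Lower bounds:} Assume $C_M<\infty$. Take $\zeta\in C_c^\infty(\Y;\R^k)$, put $N=\|\zeta/b\|_{L^r(\beta)}$, and let $\alpha_\eps$ have density $b-\eps\operatorname{div}\zeta$. Then $\d\alpha_\eps/\d\beta\to1$ uniformly as $\eps\downarrow0$. Integration by parts and Lemma~\ref{L:ku}.b), or Kantorovich--Rubinstein duality if $r=1$, give $W_r(\alpha_\eps,\beta)\le\eps N+o(\eps)$. Every $f\in C_b^\infty$ satisfies
\[
|f(x')-f(x)|\le|\nabla f(x)|\,|x'-x|+c_f|x'-x|^{q\wedge2}.
\]
Integrate this over an optimal coupling of $\beta D$ and $\alpha_\eps D$, divide by $\eps$, and let $\eps\downarrow0$. Since $q>1$,
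\[
\Big|\int Df\,\operatorname{div}\zeta\,\d y\Big|\le C_M\,\|\nabla f\|_{L^{q^*}(\beta D)}\,\|\zeta/b\|_{L^r(\beta)}.
\]
By the duality of $L^r(\beta)$ and $L^{r^*}(\beta)$, the function $Df$ has a weak gradient and $\Lambda\le C_M\le C_\infty$.

\textit{Ad c):} Choose finitely supported $\alpha_j$ with $W_r(\alpha_j,\beta)\to0$. Consider the Banach space $C([0,1]^k)\cap W^{1,r^*}$ with norm $\|v\|_\infty+\|\nabla v\|_{L^{r^*}}$. Points have zero capacity for $1<r^*\le k$, so each functional $\alpha_j-\beta$ has norm at least $1$. By uniform boundedness there is $v$ in this space, with $|v|\le1/2$, such that $|\alpha_j(v)-\beta(v)|/W_r(\alpha_j,\beta)$ is unbounded. Let $D(y)$ have density $(1+v(y)x)/2$ on $[-1,1]$. Then $\nabla Df=\frac14\nabla v\int_{-1}^1(1-x^2)f'\,\d x$, and $\beta D$ has density at least $1/4$ on $[-1,1]$, so $\Lambda<\infty$. Comparing means gives $W_q(\alpha_jD,\beta D)\ge|\alpha_j(v)-\beta(v)|/3$, so $C_\infty=\infty$.
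\end{proof}

\subsection{Wasserstein de-initialization through log-concavity}

In the last setting nothing is assumed about the regularity of the kernel.

\begin{assumption}\label{A:lc}
The law $\pi$ has a log-concave density $p(x,y)$ on $\R^m\times\R^k$. Its second marginal $\beta$ has density $b$, and $\Y$ is the interior of $\{b>0\}$. The mapping $\Pi$ is de-initializing for $K$, and for all $n$
\[
D_n(y)=D(y):=\frac{p(x,y)}{b(y)}\,\d x\otimes\delta_y,\qquad y\in\Y.
\]
\end{assumption}

Write $\psi=\psi(\pi)$, and let $\sigma^2$ be the smallest eigenvalue of $\operatorname{Cov}\beta$. Let $U=\log(\sup b/b)\ge0$, which is convex, and set $\Gamma(\alpha)=\alpha(e^{U/2})$. For $\Gamma\in[1,\infty)$ define
\[
\omega_\Gamma(\eps):=\eps\big(q+k+\log\Gamma+q\log(1/\eps)\big),\quad\eps\in(0,1],\qquad\omega_\Gamma(0):=0,
\]
and put $\omega_\infty:=\infty$.

\begin{theorem}\label{T:lc}
Impose Assumption~\ref{A:lc}. Let $q,r\in[1,\infty)$, $\theta=r/(r+1)$, $n\in\mathbb N$, and let $\mu,\nu$ be arbitrary initial distributions. Put $\alpha=\Pi(\mu,n)$ and $\alpha'=\Pi(\nu,n)$.
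\begin{enumerate}[label=\alph*)]
\item If $\Y=\R^k$ and $\nabla U$ is $\ell^2$-Lipschitz, then
\[
W_q(\mu K^n,\nu K^n)\le c\,\psi\;\omega_{\Gamma(\alpha)\vee\Gamma(\alpha')}\big(1\wedge\ell\,W_q(\alpha,\alpha')\big).
\]
\item Without any further assumption,
\[
W_q(\mu K^n,\pi)\le c\,r\,\psi\;\omega_{\Gamma(\alpha)}\Big(1\wedge\big(k\,W_r(\alpha,\beta)/\sigma\big)^{\theta/q}\Big).
\]
\item If $\alpha\le M\beta$ and $q<r+1$, then, with $c_{q,r}$ depending only on $q$ and $r$,
\[
W_q(\mu K^n,\pi)\le c_{q,r}\,\psi\,\big(Mk\,W_r(\alpha,\beta)/\sigma\big)^{\theta}.
\]
\end{enumerate}
\end{theorem}

The smoothness in a) concerns only the marginal, and $p$ itself may be discontinuous. For isotropic $\pi$ we have $\sigma=1$ and, by \eqref{kls}, $\psi\le c$. None of the bounds then depends on $m$. Before the proof we discuss sharpness.

\begin{wedge*}
Here $k=1$, $\sigma\ge1$ and $\psi\le c$, and $b=e^{-U}/(1+\eta)$ with $U(y)=y_++y_-/\eta$. Let $\alpha=\law(|Y|)$. Then $\alpha\le2\beta$ and $W_r(\alpha,\beta)\le2\|Y_-\|_r\le2r\eta^{1/\theta}$. Comparing the means of the first coordinate gives
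\[
W_q(\alpha D,\pi)\ge\E Y_-/\eta=\eta/(1+\eta).
\]
Thus c) gives the correct order $\eta$, and its exponent is optimal. Now suppose that the hypothesis of Theorem~\ref{T:H} holds for some pseudo metric $\d$ on $\Y$. Then $C\,\d(y,y')\ge|y_--y'_-|/\eta$, so the bound of that theorem is at least $\|Y_-/\eta\|_q\ge(\eta/2)^{1/q}$.

For b), take $t$ small and $\eta=t^2$. Obtain $\alpha$ from $\beta$ by moving the mass of $[0,t]$ to the point $-2\eta\log(1/t)$. Then $\Gamma(\alpha)\le3$ and $W_r(\alpha,\beta)\le2t^{1/\theta}$. The law $\alpha D$ gives mass at least $t/2$ to $\{x\ge2\log(1/t)\}$, while $\pi$ gives mass $t^{3/2}$ to $\{x\ge\frac32\log(1/t)\}$. Hence $W_q(\alpha D,\pi)\ge\frac18t^{1/q}\log(1/t)$. Both the exponent and the logarithm in b) are therefore optimal.
\end{wedge*}

\begin{remark}
Part c) fails for $q>r+1$. For standard exponential $Y\sim\beta$, the law $\alpha=\law(Y+\mathbf 1_{\{Y>s\}})\le e\beta$ has $W_q(\alpha D,\pi)\ge W_q(\alpha,\beta)=e^{-s/q}$, whereas $W_r(\alpha,\beta)^\theta=e^{-s/(r+1)}$. Part a) cannot be made linear. For $p\propto e^{-x}\mathbf 1_{\{x>y^2\}}$ we have $U(y)=y^2$, but $W_q(D(y),D(y'))\ge|y^2-y'^2|$. We do not settle the endpoint $q=r+1$, the best power of the logarithm in a), or the best dependence on $k$ and $M$.
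\end{remark}

The proof uses two elementary facts. First, integrating $\sqrt{b(y)b(y')}\le b((y+y')/2)$ over $y$ and maximizing over $y'$ gives
\begin{equation}\label{U}
\Gamma(\beta)\le2^k,\qquad\text{and hence}\qquad\|U\|_{L^a(\beta)}\le2(k+a).
\end{equation}
Second, let $a\in(1,\infty)$ and let $\xi_i\le M D(y_i)$, $i=0,1$, be probability measures. Couple their $x$-components $W_a$-optimally. We call the result $(Z_0,Z_1)$ the \emph{fibre coupling}, and write $Z_t$ and $y_t$ for the linear interpolations. By Lemma~\ref{L:int} and the log-concavity of $p$,
\begin{equation}\label{fib}
\|Z_1-Z_0\|_a\le2W_a(\xi_0,\xi_1),\qquad\law(Z_t)\le Me^{G_t}D(y_t),
\end{equation}
where $G_t=(1-t)U(y_0)+tU(y_1)-U(y_t)\ge0$. We put
\[
B(y_0,y_1):=\lim_{t\downarrow0}G_t/t,\qquad R_a(y):=\psi\,\big(a+k+U(y)\big).
\]
The first lemma shows that each conditional law is close to $\pi$, although it lives on a $\pi$-null set.

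\begin{lemma}\label{L:sec}
For $a\in(1,\infty)$, $y\in\Y$ and every probability measure $\xi\le2D(y)$ we have $W_a(\xi,\pi)\le cR_a(y)$.
\end{lemma}

\begin{proof}
Put $y_0=y$ and $t=1/8$. Draw $y_1$ from $\beta$, and then draw $(Z_0,Z_1)$ from the fibre coupling of $\xi$ and $D(y_1)$, which is measurable in $y_1$ by \cite[Corollary 5.22]{V}. The point $y_t$ has density $8^kb(y_1)$. By \eqref{fib}, the density of $Z_t$ at $(x,y_t)$ is at most
\[
2e^{G_t}\,\frac{p(x,y_t)}{b(y_t)}\,8^kb(y_1)=2\cdot8^k e^{(1-t)(U(y)-U(y_1))}p(x,y_t)\le2\cdot8^ke^{U(y)}p(x,y_t).
\]
Lemma~\ref{L:tr}.a) gives $W_a(\law(Z_t),\pi)\le cR_a(y)$. Let $\overline W$ be the $L^a(\beta)$-norm of $y_1\mapsto W_a(D(y_1),\pi)$, which is finite because $\pi$ has all moments. By \eqref{fib} and the triangle inequality, $\|Z_t-Z_0\|_a\le\frac14(W_a(\xi,\pi)+\overline W)$. Therefore
\[
\tfrac34W_a(\xi,\pi)\le\tfrac14\overline W+cR_a(y).
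\]
Choose $\xi=D(y)$ and take $L^a(\beta)$-norms. With \eqref{U} this gives $\overline W\le c\psi(a+k)$. Inserting this into the last display proves the claim.
\end{proof}

\begin{lemma}\label{L:one}
Let $f\in C_b^\infty$ be non-negative and $a\in(1,\infty)$. Then $Df$ is locally Lipschitz on $\Y$, and for all $y,z\in\Y$
\[
\limsup_{t\downarrow0}\frac{Df(y)-Df(y+t(z-y))}{t}\le B(y,z)\,Df(y)+A_f(y,z),
\]
where $A_f(y,z):=c\,\big(R_a(y)+R_a(z)\big)\,\|\nabla f\|_{L^{a^*}(D(y))}$.
\end{lemma}

\begin{proof}
Use the fibre coupling of $D(y)$ and $D(z)$. Since $f\ge0$, \eqref{fib} gives $Df(y_t)\ge e^{-G_t}\E f(Z_t)$. Moreover $\|Z_1-Z_0\|_a\le c(R_a(y)+R_a(z))$ by Lemma~\ref{L:sec}. The inequality follows from
\[
\E f(Z_t)=Df(y)+t\,\E[\nabla f(Z_0)\cdot(Z_1-Z_0)]+o(t)
\]
and H\"older's inequality. We also get $Df(y)-Df(y_t)\le G_t\|f\|_\infty+t\|Z_1-Z_0\|_a\|\nabla f\|_\infty$, which is $O(t)$ uniformly for $y,z$ in a compact convex subset of $\Y$. Any point near $y$ is of the form $y_t$ with $z$ at a fixed small distance from $y$. This proves the local Lipschitz property.
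\end{proof}

Using Lemma~\ref{L:one} in opposite directions gives a modulus of continuity for $D$. Its scale depends only on the marginal:
\[
\rho(y):=\sup\big\{\lambda:\ U(y+h)+U(y-h)-2U(y)\le1\text{ for all }|h|\le\lambda\big\}\in(0,\infty),\qquad y\in\Y.
\]

\begin{lemma}\label{L:mod}
For $q\in[1,\infty)$, $y_0,y_1\in\Y$ and $\lambda>0$,
\[
W_q\big(D(y_0),D(y_1)\big)\le c\,\big(R_q(y_0)+R_q(y_1)\big)\Big(1\wedge\frac{|y_1-y_0|}{\rho(y_0)}\Big),\qquad\beta(\rho<\lambda)\le\frac{72k\lambda}{\sigma}.
\]
\end{lemma}

\begin{proof}
We may assume $q\ge2$ and, by Lemma~\ref{L:sec}, $0<|y_1-y_0|\le\rho/3$, where $\rho=\rho(y_0)$. Let $\widetilde U$ be $U$ minus a supporting affine function at $y_0$. The open ball of radius $\rho$ around $y_0$ lies in $\Y$, and on it $0\le\widetilde U\le1$ and $U\le2U(y_0)+1$. Let $h$ be parallel to $y_1-y_0$ with length $\rho/3$. By convexity,
\[
B(y_t,y_t\pm h)\le\widetilde U(y_t+h)+\widetilde U(y_t-h)-2\widetilde U(y_t)\le2,\qquad t\in[0,1].
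\]
Lemma~\ref{L:one} with $a=q$ and $z=y_t\pm h$ gives, for $f\ge0$ and almost every $t$,
\begin{equation}\label{two}
\Big|\frac{\d}{\d t}Df(y_t)\Big|\le c\,\frac{|y_1-y_0|}{\rho}\Big(Df(y_t)+R_q(y_0)\|\nabla f\|_{L^{q^*}(D(y_t))}\Big).
\end{equation}
For general $f\in C_b^\infty$, apply this to the two functions $\frac12\big(\sqrt{(f-s)^2+\eps^2}\pm(f-s)\big)$ with rational $s$ and $\eps>0$. It follows that \eqref{two} holds with $\inf_sD|f-s|(y_t)$ in place of $Df(y_t)$ on the right.

To bound this infimum, write $D(y)=(\xi_0+\xi_1)/2$, where the probability measures $\xi_0$ and $\xi_1$ are carried by $\{f\le s\}$ and $\{f\ge s\}$ for a median $s$. Their fibre coupling has $\law(Z_t)\le2D(y)$, and $\|Z_1-Z_0\|_q\le cR_q(y)$ by Lemma~\ref{L:sec}. Hence
\[
D|f-s|(y)=\tfrac12\E[f(Z_1)-f(Z_0)]\le cR_q(y)\|\nabla f\|_{L^{q^*}(D(y))}.
\]
(This is an instance of the principle that concentration implies a Poincar\'e inequality under convexity \cite{Mi}.) Since $R_q(y_t)\le2R_q(y_0)$, Lemma~\ref{L:ku}.a) gives the first claim.

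For the second, let $\bar y$ be the mean of $\beta$. Every closed half-space that contains a point within distance $\sigma/4$ of $\bar y$ has mass at least $1/e-1/4>0.11$. By \eqref{U}, the convex set $\{U\le6k\}$ has mass at least $1-2^ke^{-3k}>0.9$. By separation, it contains all such points. We may assume $t:=4\lambda/\sigma<1$. For $|h|\le\lambda$ write $y+h=(1-t)z+t(\bar y+h/t)$ with $z=(y-t\bar y)/(1-t)$. Log-concavity gives
\[
b(y+h)\ge\underline b(y):=e^{-6kt}\,b\Big(\frac{y-t\bar y}{1-t}\Big).
\]
In particular $\underline b\le b$, and $\rho(y)\ge\lambda$ whenever $\underline b(y)\ge e^{-1/2}b(y)$. Since $\int(b-\underline b)=1-e^{-6kt}(1-t)^k\le7kt$, Markov's inequality yields $\beta(\rho<\lambda)\le7kt/(1-e^{-1/2})\le72k\lambda/\sigma$.
\end{proof}

By the wedge example, part c) cannot follow from integrating a pointwise modulus over a coupling. It rests instead on a nonlinear substitute for \eqref{sob}.

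\begin{lemma}\label{L:key}
Let $1<s<q^*<\infty$ and $N\ge1$. If $f\in C_b^\infty$ satisfies $f\ge1$, $\|f\|_{L^{q^*}(\pi)}\le N$ and $\psi\|\nabla f\|_{L^{q^*}(\pi)}\le1$, then
\[
\int|\nabla(Df)^s|\,\d\beta\le c_{q,s,N}\,k/\sigma.
\]
\end{lemma}

\begin{proof}
We write $\lesssim$ for inequalities up to factors depending on $q,s,N$, and $\iint$ for integration with respect to $\beta(\d y)\beta(\d z)$. Put $s_1=(s+q^*)/2$ and $\lambda=s/s_1<1$, and define $a$ by $a^*=q^*/s_1$. The functions
\[
F=(Df)^s,\qquad H=\big(D(f^{s_1})\big)^\lambda
\]
are locally Lipschitz. By Jensen's inequality $1\le F\le H\le D(f^{s_1})$, so $\beta(H)\lesssim1$. Lemma~\ref{L:one}, applied to $f^{s_1}$ and to $f$, gives for almost every $y$ and all $z$
\begin{align}
(y-z)\cdot\nabla H(y)&\le\lambda BH+A_{f^{s_1}},\label{H}\\
(y-z)\cdot\nabla F(y)&\le sBH+s(Df)^{s-1}A_f.\label{F}
\end{align}
By \eqref{U} we have $\|R_a\|_{L^a(\beta)}\lesssim k\psi$. H\"older's and Jensen's inequalities, with $1/a+s/q^*\le1/a+s_1/q^*=1$, show
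\begin{equation}\label{A}
\iint\big(A_{f^{s_1}}+(Df)^{s-1}A_f\big)\lesssim k\psi\,\big(N^{s_1-1}+N^{s-1}\big)\|\nabla f\|_{L^{q^*}(\pi)}\lesssim k.
\end{equation}

Fix $z$, a convex body $\mathsf O\subset\Y$ containing $z$, and a locally Lipschitz function $\Psi\ge0$. The vector field $\Psi(y)b(y)(y-z)$ has non-negative outward flux through $\partial\mathsf O$. Moreover $(y-z)\cdot\nabla U(y)=B(y,z)+U(y)-U(z)\ge B(y,z)-U(z)$. The divergence theorem therefore gives
\begin{equation}\label{div}
\int_{\mathsf O}(y-z)\cdot\nabla\Psi(y)\,\beta(\d y)\ge\int_{\mathsf O}\Psi(y)\big(B(y,z)-k-U(z)\big)\,\beta(\d y).
\end{equation}
Take $\Psi=H$ and compare with \eqref{H}. All integrals over $\mathsf O$ are finite and $\lambda<1$, so the term $BH$ can be absorbed:
\[
(1-\lambda)\int_{\mathsf O}BH\,\d\beta\le\int A_{f^{s_1}}\,\d\beta+(k+U(z))\,\beta(H).
\]
Exhausting $\Y$ and integrating over $z$ yields $\iint BH\lesssim k$.

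Next use $|v|=2v_+-v$ for $v=(y-z)\cdot\nabla F(y)$. Bounding $v_+$ by \eqref{F}, and the integral of $-v$ by \eqref{div} with $\Psi=F$, we obtain
\[
\int_{\mathsf O}|(y-z)\cdot\nabla F|\,\d\beta\le2s\int\big(BH+(Df)^{s-1}A_f\big)\,\d\beta+(k+U(z))\,\beta(F).
\]
Hence $\iint|(y-z)\cdot\nabla F(y)|\lesssim k$. Finally, the one-dimensional marginals of $\beta$ have densities at most $1/\sigma$, so $\int|(y-z)\cdot h|\,\beta(\d z)\ge\sigma|h|/4$ for all $y,h\in\R^k$. Taking $h=\nabla F(y)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lc}]
\textit{Ad a) and b):} In a) let $(Y_0,Y_1)$ be a $W_q$-optimal coupling of $\alpha'$ and $\alpha$. In b) let it be a $W_r$-optimal coupling of $\beta$ and $\alpha$. Let $\eps$ be the argument of $\omega$ in the statement; we may assume $\eps>0$. Put
\[
\tau=1\wedge\frac{|Y_1-Y_0|}{\rho(Y_0)},\qquad S=U(Y_0)+U(Y_1).
\]
By \eqref{deinit}, convexity of $W_q^q$ and Lemma~\ref{L:mod}, the distance to be bounded is at most $c\psi\|\tau(q+k+S)\|_q$. Let $\Gamma$ be the larger of $\Gamma(\law(Y_0))$ and $\Gamma(\law(Y_1))$, which we may assume finite, and let $s_0=4\log(\Gamma/\eps^q)$. Then $\E e^{S/4}\le\Gamma$, so $\mathbb P(S>s_0+v)\le\eps^qe^{-v/4}$, and
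\[
\|\tau(q+k+S)\|_q\le(q+k+s_0)\|\tau\|_q+4q\eps.
\]
In a) we have $\rho\ge1/\ell$, hence $\|\tau\|_q\le\eps$, and the claim follows. In b) we have $\Gamma\le2^k\Gamma(\alpha)$. With $w=W_r(\alpha,\beta)$, Markov's inequality and Lemma~\ref{L:mod} give
\[
\mathbb P(\tau>v)\le\inf_{\lambda>0}\Big[\Big(\frac{w}{v\lambda}\Big)^r+\frac{72k\lambda}{\sigma}\Big]\le2\Big(\frac{72kw}{\sigma v}\Big)^\theta.
\]
Integrating over $v\in(0,1)$ shows $\E\tau^q\le\E\tau\le cr(kw/\sigma)^\theta$. Thus $\|\tau\|_q\le cr\eps$, which proves b).

\textit{Ad c):} By increasing $q$ we may assume $q>1$. Put $s=1/\theta$, so that $q<r+1$ means $s<q^*$. By Lemma~\ref{L:ku}.b) it suffices to show
\[
|\alpha(Df)-\beta(Df)|\le c_{q,r}\big(MkW_r(\alpha,\beta)/\sigma\big)^\theta
\]
for all $f\in C_b^\infty$ with $\pi$-median $0$ and $\psi\|\nabla f\|_{L^{q^*}(\pi)}\le1$. Such an $f$ is the difference of the two functions $1+\frac12(\sqrt{1+f^2}\pm f)$. By \eqref{poinc}, both satisfy the hypotheses of Lemma~\ref{L:key} with $N=2+2q^*$. We may thus assume that $f$ itself does.

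Let $F=(Df)^s$, and let $(Y_0,Y_1)$ be the $W_r$-optimal coupling of $\beta$ and $\alpha$ from Lemma~\ref{L:int}. Then $\law(Y_t)\le M\beta$. In particular, almost surely $F$ is differentiable at $Y_t$ for almost every $t$, and
\[
|Df(Y_1)-Df(Y_0)|\le|F(Y_1)-F(Y_0)|^\theta\le|Y_1-Y_0|^\theta\Big(\int_0^1|\nabla F(Y_t)|\,\d t\Big)^\theta.
\]
Since $\theta/(1-\theta)=r$, H\"older's inequality bounds the expectation by $\big(W_r(\alpha,\beta)\,M\int|\nabla F|\,\d\beta\big)^\theta$. Lemma~\ref{L:key} concludes the proof.
\end{proof}

\section{Applications}\label{S:app}

\subsection{Linchpin variable sampling}

Let $\pi$ be a law on $\R^m\times\R^k$ with second marginal $\beta$ and conditional laws $P(y)$, and put $D(y)=P(y)\otimes\delta_y$. The linchpin variable sampler $\mathtt{LVS}$ updates $y$ by a $\beta$-invariant kernel $Q$ and then draws $x$ from $P(y)$. If $\alpha_0$ is the second marginal of $\mu$, then $\mu\mathtt{LVS}^n=\alpha_nD$ with $\alpha_n=\alpha_0Q^n$.

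Suppose that $q>1$, $\psi(\pi)<\infty$ and $J_q(P(y_1)\,|\,P(y_2))\le L|y_1-y_2|$. The last condition holds, for example, if the conditional log-density is $L/2$-Lipschitz in $y$. Theorem~\ref{T:rew} with $\Xi(y_1,y_2)=P(y_1)\otimes\delta_{y_2}$ gives
\[
W_q(\mu\mathtt{LVS}^n,\pi)\le\big(1+(2q+3)q^*L\psi(\pi)\big)\,W_q(\alpha_n,\beta).
\]
For log-concave targets we can compare the rates
\[
\gamma_q:=\limsup_nW_q(\alpha_n,\beta)^{1/n},\qquad\widetilde\gamma_q:=\limsup_nW_q(\mu\mathtt{LVS}^n,\pi)^{1/n}
\]
with no condition on $P$. The kernel $Q$ need not be reversible or irreducible.

\begin{proposition}\label{P:lvs}
Let $\pi$ have a log-concave density, let $\alpha_0$ and $Q$ live on $\Y$, and assume $\log\Gamma(\alpha_n)=O(n)$. Then $\gamma_q\le\widetilde\gamma_q\le\gamma_r^{r/(q(r+1))}$ for all $q,r\ge1$. If $\nabla U$ is Lipschitz on $\R^k$, then $\widetilde\gamma_q=\gamma_q$. If $\alpha_0\le M\beta$ and $q<r+1$, then $\widetilde\gamma_q\le\gamma_r^{r/(r+1)}$.
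\end{proposition}

\begin{proof}
The lower bound holds because the projection onto $y$ is $1$-Lipschitz. The upper bounds follow from Theorem~\ref{T:lc}, since logarithmic factors and factors of order $n$ do not affect the rates.
\end{proof}

By \eqref{U}, the condition on $\Gamma$ holds for warm starts. It also holds from every point of $\Y$ if $Q$ is a Metropolis kernel with symmetric proposals. Indeed, $\sqrt a+1-a\le5/4$ for every acceptance probability $a$, so $Qe^{U/2}\le\frac54e^{U/2}$.

\subsection{Gibbs sampling}

Consider the two-stage Gibbs sampler that draws $y$ given $x$ and then $x$ given $y$. If $\alpha_n$ is the law of the $n$th value of $y$, then $\mu\mathtt{Gibbs}^n=\alpha_nD$, and $(\alpha_n)$ evolves by the $\beta$-invariant marginal kernel. Hence all statements of the previous subsection hold for $\mathtt{Gibbs}$, with $\alpha_1$ in the role of $\alpha_0$. In particular, for every log-concave target, every $\mu\le M\pi$ and every $q\ge1$,
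\[
W_q(\alpha_n,\beta)\le W_q(\mu\mathtt{Gibbs}^n,\pi)\le c_{q,q}\,\psi\,\big(Mk\,W_q(\alpha_n,\beta)/\sigma\big)^{q/(q+1)}.
\]

\subsection{Slice sampling}

Let $\pi\propto e^{-V}\d x$ be a probability measure, where $V:\R^d\to[0,\infty]$ is convex and lower semi-continuous with $\min V=0$. Let $\mathcal U_h$ be the uniform law on $\mathsf L(h)=\{V<h\}$. The ideal slice sampler $\mathtt S$ on the interior of $\{V<\infty\}$ sets $H_n=V(X_{n-1})+E_n$, with $E_n$ standard exponential, and draws $X_n$ from $\mathcal U_{H_n}$. The $W_1$-rate $d/(d+1)$ was proved for rotationally invariant targets in \cite{NRS}, see also \cite{S}, and for elliptically symmetric ones in \cite[Example 17]{H}. No symmetry is needed.

\begin{proposition}\label{P:slice}
Let $n\in\mathbb N$.
\begin{enumerate}[label=\alph*)]
\item For all initial distributions $\mu,\nu$, with image measures $V(\mu),V(\nu)$,
\[
W_1(\mu\mathtt S^n,\nu\mathtt S^n)\le2\operatorname{diam}(\mathsf L(d))\,\Big(\frac d{d+1}\Big)^{n-1}W_1\big(V(\mu),V(\nu)\big).
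\]
\item If $\mu\le M\pi$, $r\ge1$ and $1\le q<r+1$, then
\[
W_q(\mu\mathtt S^n,\pi)\le c_{q,r}\,M\,\|\operatorname{Cov}\pi\|_{\mathrm{op}}^{1/2}\Big(\frac d{d+r}\Big)^{(n-1)/(r+1)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By the Brunn--Minkowski inequality, $\phi(h)=\operatorname{vol}(\mathsf L(h))^{1/d}$ is concave and non-decreasing on $(0,\infty)$. Set $T_w(h)=\inf\{v>0:\phi(v)\ge w\phi(h)\}$ for $w\in(0,1)$. If $w^d$ is uniform on $(0,1)$, then $T_w(h)$ has law $V(\mathcal U_h)$. For $T_w(h)<v\le h$ and $s>0$, concavity gives
\[
\phi(v+ws)-\phi(v)\ge\phi(h+ws)-\phi(h)\ge w\big(\phi(h+s)-\phi(h)\big).
\]
Hence $0\le T_w(h+s)-T_w(h)\le ws$. Use the same $w$ and $E_n$ for two copies of the chain. Since $\E w^r=d/(d+r)$, both $(V(X_n))$ and $(H_n)$ contract $W_r$ by the factor $(d/(d+r))^{1/r}$ in each step.

\textit{Ad a):} We have $\mu\mathtt S^n=\law(V(X_{n-1}))R$ with $R(v)=\int_0^\infty e^{-s}\mathcal U_{v+s}\,\d s$. Put $\Delta=\operatorname{diam}\mathsf L(d)$. For $h<h'$, the set $\mathsf L(h)$ contains a copy of $\mathsf L(h')$ scaled by $h/h'$ about a minimizer of $V$. Bounding $W_1$ by total variation distance times diameter, we get
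\[
W_1(\mathcal U_v,\mathcal U_{v+s})\le\Big(1\wedge\frac{ds}{v+s}\Big)\Big(1\vee\frac{v+s}d\Big)\Delta\le(1\vee s)\Delta.
\]
For $1$-Lipschitz $f$ and $v>0$ it follows that
\[
|(Rf)'(v)|=\Big|\int_0^\infty e^{-s}\big(\mathcal U_{v+s}(f)-\mathcal U_v(f)\big)\,\d s\Big|\le2\Delta.
\]
So $R$ is $2\Delta$-Lipschitz in $W_1$, and here Theorem~\ref{T:H} suffices to conclude.

\textit{Ad b):} For $\lambda>0$, the chain $(X_n,\lambda H_n)$ is a Gibbs sampler for the log-concave density proportional to $e^{-y/\lambda}\mathbf 1_{\{V(x)<y/\lambda\}}$, with $k=1$. The laws $\alpha_n$ of $\lambda H_n$ satisfy $\alpha_n\le M\beta$. Lemma~\ref{L:tr}.a) and $\psi(\beta)\le c\sigma$ give $W_r(\alpha_1,\beta)\le c\sigma(r+\log M)$. Now apply Theorem~\ref{T:lc}.c), the contraction above and \eqref{kls}, and let $\lambda\downarrow0$. The claim follows because $(M(r+\log M))^\theta\le c_rM$.
\end{proof}

The rate in a) is attained by $V(x)=|x|$ \cite[Example 2.6]{NRS}. In general the last factor cannot be replaced by a multiple of $W_1(\mu,\nu)$: for $V(x)=|x_1|+x_2^4$, one step from $(0,t)$ travels a distance of order $t^4$.

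\appendix
\section{Auxiliary statements for Section~\ref{S:main}}

The first lemma is proved by rearrangement, a standard use of isoperimetry. Part b) is related to the inequalities between $W_2$ and the $\chi^2$-divergence in \cite{Di,Liu}.

\begin{lemma}\label{L:tr}
Let $\psi=\psi(\pi)<\infty$, $q\in[1,\infty)$, and let $\mu=h\pi$ be a probability measure.
\begin{enumerate}[label=\alph*)]
\item If $h\le M$, then $W_q(\mu,\pi)\le\psi\,(q+\log M)$.
\item If $q>1$, then $W_q(\mu,\pi)\le(2q+3)q^*\,\psi\,J_q(\mu\,|\,\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f^\uparrow$ for the quantile function of $f$ under $\pi$. Let $T$ have density $h^\uparrow$ on $(0,1)$ and distribution function $F$. Then $F(v)\le v$, and $F(T)$ is uniform. Take $f,g$ as in \eqref{dual} and $0<u\le v<1$. Applying \eqref{iso} to the sets $\{g\le g^\uparrow(u)\}$ and $\{f\ge f^\uparrow(v)\}$ gives
\[
f^\uparrow(v)-g^\uparrow(u)\le\psi^q\Big(\log\frac vu+\log\frac{1-u}{1-v}\Big)^q.
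\]
The Hardy--Littlewood inequality gives $\mu(f)\le\E f^\uparrow(T)$, while $\pi(g)=\E g^\uparrow(F(T))$. Thus
\[
W_q(\mu,\pi)\le\psi\,(\|S_1\|_q+\|S_2\|_q),\qquad S_1=\log\frac T{F(T)},\quad S_2=\log\frac{1-F(T)}{1-T}.
\]
Part a) follows from $0\le S_1\le-\log F(T)$ and $0\le S_2\le\log M$.

For b), let $J=J_q(\mu\,|\,\pi)$ and $\tilde h=h^\uparrow\circ F^{-1}$. Since $1-T=\int_{F(T)}^1\d u/\tilde h(u)$, Jensen's inequality bounds $S_2$ by the average of $\log_+\tilde h$ over $(F(T),1)$. Hardy's inequality gives $\|S_2\|_q\le q^*\|\log_+h\|_{L^q(\mu)}\le q^*J$.

The function $\chi(v)=1-F(v)/v\ge0$ is non-increasing and is at most the average of $(1-h^\uparrow)_+$ over $(0,v)$. Hence $\|\chi\|_{L^q(0,1)}\le q^*J$. The length $v_0$ of the interval $\{\chi\ge1/2\}$ therefore satisfies $v_0^{1/q}\le2q^*J$. If $T>v_0$, then $S_1\le2\chi(T)\le2\chi(F(T))$. Otherwise $S_1\le\log_+(v_0/F(T))$. So $\|S_1\|_q\le2q^*J+qv_0^{1/q}\le(2+2q)q^*J$.
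\end{proof}

The remaining two lemmas are known, and we recall the arguments in the form needed here. Part a) of the first is Kuwada's argument \cite{Ku}, and part b) is due to \cite{Pe,Le}. The second is McCann's interpolation estimate \cite{Mc}.

\begin{lemma}\label{L:ku}
Let $q\in(1,\infty)$, and consider probability measures on $\R^d$.
\begin{enumerate}[label=\alph*)]
\item Suppose that for every $f\in C_b^\infty$ the map $t\mapsto\mu_t(f)$ is Lipschitz on $[0,1]$, with $|\frac{\d}{\d t}\mu_t(f)|\le N\|\nabla f\|_{L^{q^*}(\mu_t)}$ almost everywhere. Then $W_q(\mu_0,\mu_1)\le N$.
\item Suppose that $|\mu(f)-\pi(f)|\le N\|\nabla f\|_{L^{q^*}(\pi)}$ for every $f\in C_b^\infty$. Then $W_q(\mu,\pi)\le qN$. If also $\mu\ge(1-\eps)\pi$ with $\eps\in(0,1)$, then $W_q(\mu,\pi)\le(1-\eps)^{-1/q^*}N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By duality, $W_q(\mu_0,\mu_1)^q/q$ is the supremum of $\mu_1(\varphi_1)-\mu_0(\varphi_0)$ over bounded Lipschitz $\varphi_0$, where $\varphi_t(x)=\inf_z\{\varphi_0(z)+|x-z|^q/(qt^{q-1})\}$. The function $\varphi$ is bounded and Lipschitz, and $\partial_t\varphi+|\nabla\varphi|^{q^*}/q^*\le0$ almost everywhere. Mollification preserves this inequality, so we may assume $\varphi\in C_b^\infty$. The curve $(\mu_t)$ is weakly continuous. Hence the continuous function $t\mapsto\mu_t(\varphi_t)$ has everywhere an upper right derivative of at most
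\[
N\|\nabla\varphi_t\|_{L^{q^*}(\mu_t)}-\|\nabla\varphi_t\|_{L^{q^*}(\mu_t)}^{q^*}/q^*\le N^q/q.
\]
This proves a). For b), apply a) to $\mu_t=(1-t)^q\pi+(1-(1-t)^q)\mu\ge(1-t)^q\pi$, and to $\mu_t=(1-t)\pi+t\mu\ge(1-\eps)\pi$, respectively.
\end{proof}

\begin{lemma}\label{L:int}
Let $a\in[1,\infty)$, let $\mu_0,\mu_1\in\mathcal M_{\R^m}$ have all moments, and let $\mu_0$ have a density at most $g_0$. There is a $W_a$-optimal coupling $(X_0,X_1)$, unique if $a>1$, such that $X_t=(1-t)X_0+tX_1$ has the following properties for $t\in(0,1)$.
\begin{enumerate}[label=\alph*)]
\item If $\mu_1$ has a density at most $g_1$, and a locally integrable $g$ satisfies $g((1-t)x_0+tx_1)\ge g_0(x_0)^{1-t}g_1(x_1)^t$ for all $x_0,x_1$, then $X_t$ has a density at most $g$.
\item If $g_0$ is constant, then $X_t$ has a density at most $(1-t)^{-m}g_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a>1$. By \cite[Theorems 6.2.4 and 6.2.7]{AGS}, the optimal coupling is unique and given by a map $T$ whose approximate differential is almost everywhere diagonalizable with non-negative eigenvalues. The map $T_t=(1-t)\mathrm{id}+tT$ is essentially injective, and the densities $p_t$ of $X_t$ satisfy $p_t(T_t)\det\nabla T_t=p_0$. This includes $t=1$ if $\mu_1$ has a density; see \cite[Lemma 5.5.3 and the proof of Proposition 9.3.9]{AGS}. The claims follow from $\det\nabla T_t\ge(\det\nabla T)^t$ and $\det\nabla T_t\ge(1-t)^m$. For $a=1$, take a weak limit point of these couplings as $a\downarrow1$. It is $W_1$-optimal and inherits the density bounds.
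\end{proof}

\end{document}
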